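# How many cycles does it take to tell graph covers apart?

Claude

*Autonomous unpublished manuscript*

## Abstract

The GraphCovers dataset consists of the connected degree $d$ covers of a fixed graph. Message passing Graph Neural Networks (GNNs) cannot distinguish them, because such networks only count tree patterns. In this article, we ask how many independent cycles the patterns need in order to separate all covers of degree at most $d$. The answer is $\sqrt{2\log_2 d}+O(1)$, whatever the base graph. More precisely, patterns with $k$ cycles identify every cover of degree less than $\prod_{i=0}^k(2^i+1)$, and this number is optimal when disconnected covers are allowed. We then build hard connected instances from rank-metric codes. Finally, we show that below the threshold the largest class of indistinguishable covers has size $2^{\Theta((\log d)^2/k^2)}$.

## 1. Introduction

Message passing GNNs are at most as expressive as the Weisfeiler-Leman (WL) test (Morris et al., 2019; Xu et al., 2019). Bamberger (2022) used covering spaces to turn this limitation into a benchmark. Call a finite connected graph $G$ a *base graph* if its stable WL coloring is injective and its *rank* $r=|\mathcal E(G)|-|\mathcal V(G)|+1$ is at least $2$. The dataset GraphCovers$(G,d)$ contains one copy of each connected degree $d$ cover of $G$. Its size grows factorially with $d$, and all its members are WL equivalent.

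Two graphs are WL equivalent exactly when every tree has equally many morphisms into both (Dvořák, 2010). Trees are the connected graphs of rank $0$, so it is natural to add cycles one at a time. We say that two graphs are *$k$-equivalent* if every connected graph of rank at most $k$ has equally many morphisms into both. How large must $k$ be to solve GraphCovers?

We state the answer first. All logarithms are to base $2$.

**Theorem 1.1.** *Let $G$ be a base graph, $d\ge2$ and $k\ge 0$.*

*(a) If $k\ge\sqrt{2\log d}-\frac12$, then any graph that is $k$-equivalent to a cover of $G$ of degree at most $d$ is isomorphic to that cover.*

*(b) If $k\le\sqrt{2\log d}-3$, then $G$ has two connected covers of degree at most $d$ that are $k$-equivalent and not isomorphic.*

If disconnected covers are allowed, we can give the exact degree at which $k$ cycles stop being enough. Set
$$D_k=\prod_{i=0}^k(2^i+1),\qquad\text{so that}\qquad D_0,D_1,D_2,\ldots=2,\ 6,\ 30,\ 270,\ 4590,\ldots$$

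**Theorem 1.2.** *Let $H$ be a cover of a base graph $G$, connected or not, of degree less than $D_k$. Then every graph $k$-equivalent to $H$ is isomorphic to $H$. If $G$ has rank at least $k+1$, it has two non-isomorphic $k$-equivalent covers of degree exactly $D_k$.*

Behind this is a local-global principle for symmetric groups (Corollary 2.10). In Section 4 we also determine how fast the equivalence classes shrink as $k$ grows.

### 1.1. Related work

**Homomorphism counts:** Counts of morphisms are a standard measure of GNN expressiveness (Dell et al., 2018; Zhang et al., 2024), and are also used as features (NT & Maehara, 2020; Barceló et al., 2021). Patterns are usually graded by treewidth, but treewidth $2$ already solves GraphCovers for every $d$ (Remark 2.5). For arbitrary graphs, the construction of Cai et al. (1992) forces the rank to be at least linear in the order. We are not aware of earlier work on the rank needed for covers.

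**Gassmann equivalence:** On covers, $1$-equivalence is the relation of Gassmann (1926), on which Sunada's (1985) isospectral manifolds are based. The smallest connected example has degree $7$ (Perlis, 1977). Brooks et al. (1998) found classes of size $d^{c\log d}$ using Heisenberg groups, and Section 3 extends their construction to all $k$. Sutherland (2021) studies stronger relations, defined by the fixed points of subgroups in a given class, such as the solvable ones.

**Null designs and reflexivity:** The bound of Frankl & Pach (1983) on null designs, applied to point stabilizers, shows that $k>\log d$ suffices. Theorem 1.1 lowers this to the optimal order. The square root has two linear precedents. The product $\prod_i(q^i+1)$ is the minimum size of a trade between subspaces over $\mathbb F_q$ (Krotov, 2017), and every $n$-dimensional space of Hilbert space operators is $\lfloor\sqrt{2n}\rfloor$-reflexive (Li & Pan, 2001). Our upper bound must hold for arbitrary monodromy groups, where this linear structure is absent.

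## 2. Proof of the upper bound

### 2.1. Definitions

Graphs are finite and simple, and $\hom(F,H)$ is the number of morphisms $F\to H$. We fix a base graph $G$ and a vertex $p$, and write $\Gamma=\pi_1(G,p)$. This is a free group of rank $r$.

**Definition 2.1.** A *cover* $\pi:H\to G$ is a surjective morphism that is bijective on neighborhoods. Its *fiber* is the $\Gamma$-set $X=\pi^{-1}(p)$, and its *degree* is $|X|$.

Covers up to isomorphism correspond to nonempty finite $\Gamma$-sets up to isomorphism, and connected covers correspond to transitive ones (Hatcher, 2002, Section 1.3). Two covers of a base graph are isomorphic as graphs if and only if they are isomorphic as covers (Bamberger, 2022, Theorem 3.1).

**Definition 2.2.** Let $\operatorname{gen}(S)$ be the least number of generators of a group $S$, and let $X^S$ be the set of points of $X$ fixed by $S$. Two finite sets $X,Y$ acted on by the same group are *$k$-equivalent* if $|X^S|=|Y^S|$ for every subgroup $S$ with $\operatorname{gen}(S)\le k$.

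By Burnside's (1911) theorem on marks, two finite actions of a finite group are isomorphic if $|X^S|=|Y^S|$ for all subgroups $S$.

**Definition 2.3.** The *Möbius function* $\mu=\mu_K$ of a finite group $K$ is the unique function on its subgroups such that, for all $R\le K$,
$$\sum_{R\le S\le K}\mu(S)=\begin{cases}1&\text{if }R=K,\\0&\text{otherwise.}\end{cases}\tag{1}$$
We write $\|K\|=\sum_{S\le K}|\mu(S)|$.

By (1), the number of $j$-tuples that generate $K$ is $\sum_S\mu(S)|S|^j$ (Hall, 1936). If $N$ is normal and $B\ge N$, then $\mu_K(B)=\mu_{K/N}(B/N)$. In particular $\|K\|\ge\|K/N\|$.

### 2.2. Lemmas and proofs

We first translate the problem into group theory. The proof is in Appendix A.

**Lemma 2.4.** *Two covers of $G$ are $k$-equivalent if and only if their fibers are. Moreover, a graph that is $0$-equivalent to a cover of $G$ is itself a cover of $G$.*

**Remark 2.5.** The patterns used in that proof become forests when one vertex is deleted. Subgraph GNNs count all such patterns (Zhang et al., 2024), so they separate all covers. Our lower bounds apply to invariants determined by counts of bounded rank. These include message passing GNNs, the adjacency spectrum, and count embeddings built from patterns of bounded rank.

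The key lemma says that $\|K\|$ grows by a large factor whenever one more generator is needed. Its proof starts from a factorization of the Möbius function in the style of Greene (1973). This refines the factorization of Hall's formula due to Gaschütz (1959) and Brown (2000).

**Lemma 2.6.** *Let $N$ be a normal subgroup of a finite group $K$. If $\operatorname{gen}(K/N)\le j<\operatorname{gen}(K)$, then $\|K\|\ge(2^j+1)\|K/N\|$.*

*Proof.* Let $U$ range over the subgroups with $UN=K$, and let $B$ range over those containing $N$. We claim that
$$\mu(S)=\sum_{U\cap B=S}\mu(U)\mu(B).\tag{2}$$
Summing the right side over all $S\ge R$ gives
$$\Big(\sum_{U\ge R}\mu(U)\Big)\Big(\sum_{B\ge RN}\mu(B)\Big).$$
The second factor vanishes unless $RN=K$. In that case it equals $1$, and every subgroup containing $R$ occurs in the first factor. So the right side of (2) satisfies (1), which proves the claim.

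If $S=U\cap B$, then $SN=B$ by Dedekind's law, and $[B:S]=[K:U]$ since $UB=K$. Put $a_n=\sum_{[K:U]=n}\mu(U)$. Then (2) gives, for every $B$ and $n$,
$$\sum_{S:\ SN=B,\ [B:S]=n}\mu(S)=a_n\,\mu(B).\tag{3}$$
Each subgroup $S$ occurs in exactly one of these sums. Hence $\|K\|\ge\|K/N\|\sum_n|a_n|$.

Now multiply (3) by $(|B|/n)^j$ and sum over $B$ and $n$:
$$\sum_S\mu(S)|S|^j=\Big(\sum_B\mu(B)|B|^j\Big)\Big(\sum_n a_nn^{-j}\Big).$$
The left side is $0$, since no $j$-tuple generates $K$. The first factor on the right is $|N|^j$ times the number of generating $j$-tuples of $K/N$, so it is positive. Thus $\sum_na_nn^{-j}=0$. Since $a_1=1$, this forces $\sum_{n\ge2}|a_n|\ge2^j$. ∎

Simple groups need a separate estimate.

**Lemma 2.7.** *If $K$ is a non-abelian finite simple group, then $\|K\|\ge12$.*

*Proof.* Since $K$ is not cyclic, Hall's formula for $j=0$ and $j=1$ gives
$$\sum_S\mu(S)=0,\qquad\sum_S\frac{\mu(S)}{[K:S]}=0.$$
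Together with $\mu(K)=1$, these yield
$$\sum_{S<K}\mu(S)\Big(1-\frac{10}{[K:S]}\Big)=9.$$
Proper subgroups have index at least $5$. So each bracket has absolute value at most $1$, with equality only for index $5$. The proper subgroups with $\mu(S)\neq0$ cannot all have index $5$, since the two identities would then read $1+x=0=1+x/5$. Hence $\|K\|>10$. Finally, $\|K\|$ is even because $\sum_S\mu(S)=0$. ∎

We need the following result, which depends on the classification of finite simple groups.

**Theorem 2.8** (Lucchini, 1995). *If $N$ is a minimal normal subgroup of a finite group $K$, then $\operatorname{gen}(K)\le\max\{2,\operatorname{gen}(K/N)+1\}$.*

**Theorem 2.9.** *If two finite actions $X,Y$ of a group are $k$-equivalent and not isomorphic, then $|X|\ge D_k$.*

*Proof.* Passing to its image in $\operatorname{Sym}(X\sqcup Y)$, we may assume that the group is finite. Choose a subgroup $K$ that is minimal subject to $c:=|X^K|-|Y^K|\ne0$. Then $g:=\operatorname{gen}(K)\ge k+1$.

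For $S\le K$, let $\nu(S)$ be the number of points of $X$ whose stabilizer in $K$ is $S$, minus the same number for $Y$. Then $\sum_{R\le S\le K}\nu(S)=|X^R|-|Y^R|$. By minimality of $K$ and (1), we get $\nu=c\mu_K$. (This is the idempotent formula in the Burnside ring; see Gluck, 1981.) Therefore
$$2|X|=|X|+|Y|\ge|c|\,\|K\|.\tag{4}$$

Take a chief series $K=N_0>N_1>\dots>N_l=1$, and put $K_i=K/N_i$. By Theorem 2.8, the sequence $\operatorname{gen}(K_1),\dots,\operatorname{gen}(K_l)$ increases in steps of $0$ or $1$. We apply Lemma 2.6 at each increase, and $\|K_{i+1}\|\ge\|K_i\|$ at the other steps. This gives
$$\|K\|\ge\|K_1\|\prod_{j=\operatorname{gen}(K_1)}^{g-1}(2^j+1).\tag{5}$$

Suppose that $K_1$ has prime order, so that $\operatorname{gen}(K_1)=1$ and $\|K_1\|=2$. The points with stabilizer $N_1$ fall into $K$-orbits of size $|K_1|$. So $|K_1|$ divides $\nu(N_1)=-c$, and $|c|\,\|K_1\|\ge4=2D_0$.

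Otherwise $K_1$ is non-abelian simple. Then $\operatorname{gen}(K_1)=2$, and $|c|\,\|K_1\|\ge12=2D_1$ by Lemma 2.7.

In both cases (4) and (5) give $|X|\ge D_{g-1}\ge D_k$. ∎

*Proof of Theorem 1.2.* The first claim follows from Lemma 2.4 and Theorem 2.9.

For the second, let $K=\mathbb F_2^{k+1}$, which is a quotient of $\Gamma$. A subspace $S$ of codimension $i$ has $\mu(S)=(-1)^i2^{\binom i2}$ (Hall, 1936). For each such $S$, take $2^{(i-1)(i-2)/2}$ copies of $K/S$. Put them in $X$ if $i$ is even, and in $Y$ if $i$ is odd. These copies contain $2|\mu(S)|$ points, all with stabilizer $S$.

By (1), $|X^R|-|Y^R|$ equals $0$ for $R<K$ and $2$ for $R=K$. So $X$ and $Y$ are $k$-equivalent and not isomorphic. The Gaussian binomial theorem gives
$$|X|=|Y|=\|K\|=\sum_{i=0}^{k+1}\binom{k+1}{i}_{\!2}\,2^{\binom i2}=D_k.\qquad∎$$

In this example $X$ and $Y$ are isomorphic over every proper subgroup of $K$. We have therefore also proved the following.

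**Corollary 2.10.** *Let $d<D_k$. If two homomorphisms from a group to $S_d$ are conjugate on every subgroup generated by $k$ elements, then they are conjugate. This fails for $d=D_k$.*

*Proof of Theorem 1.1(a).* The hypothesis gives $\log d\le\binom{k+1}2+\frac18$, whereas $\log D_k\ge\binom{k+1}2+1$. So Theorem 1.2 applies. ∎

## 3. Hard instances in GraphCovers

The extremal covers above are disconnected, and they need a base graph of large rank. We now build connected examples over every base graph.

**Theorem 3.1.** *Let $q,j,\delta$ be positive integers with $\delta\le j$ and $q\delta\ge2$. Put*
$$n=qj,\qquad h=j(j-\delta+1),\qquad c=\binom{q+1}{2}j^2-h,\qquad t=c+2n+1.$$
*For every base graph $G$, the set GraphCovers$(G,\,t2^{c+n})$ contains $2^h$ pairwise $(q\delta-1)$-equivalent graphs.*

Note that $c\ge1$. We first construct a small space of matrices that matches a larger one on any $q\delta-1$ vectors. The duality argument is the usual one from the theory of reflexive operator spaces.

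**Lemma 3.2.** *There are spaces $\mathcal C\subset\mathcal R$ of $n\times n$ matrices over $\mathbb F_2$, of dimensions $c$ and $c+h$, with the following property. If $k<q\delta$, $T\in\mathcal R$ and $u_1,\dots,u_k\in\mathbb F_2^n$, then some $T'\in T+\mathcal C$ vanishes on all the $u_i$.*

*Proof.* Let $\mathcal D$ be the space of $\mathbb F_2$-linear maps $x\mapsto\sum_{i=0}^{j-\delta}\alpha_ix^{2^i}$ of $\mathbb F_{2^j}$, with $\alpha_i\in\mathbb F_{2^j}$, viewed as $j\times j$ matrices. This is the code of Delsarte (1978) and Gabidulin (1985). A nonzero polynomial of this form has at most $2^{j-\delta}$ roots. So $\dim\mathcal D=h$, and nonzero elements of $\mathcal D$ have rank at least $\delta$.

Divide $n\times n$ matrices into blocks of size $j\times j$. Let $\mathcal N$ be the space of strictly block upper triangular matrices, and put
$$\mathcal A=\mathcal N\oplus\{\operatorname{diag}(E,\dots,E):E\in\mathcal D\}.$$
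Every matrix in $\mathcal A\setminus\mathcal N$ has rank at least $q\delta$. Set $\mathcal C=\mathcal A^\perp$ and $\mathcal R=\mathcal N^\perp$ for the entrywise pairing. These spaces have the stated dimensions.

Suppose that no $C\in\mathcal C$ agrees with $T$ on all the $u_i$. Then there are vectors $w_i$ such that $\sum_iw_i^\top Cu_i=0$ for all $C\in\mathcal C$, while $\sum_iw_i^\top Tu_i=1$. The matrix $\sum_iw_iu_i^\top$ lies in $\mathcal C^\perp=\mathcal A$ and has rank at most $k$, so it lies in $\mathcal N$. It is then orthogonal to $T$, a contradiction. ∎

For $u,z\in\mathbb F_2^n$ and $C\in\mathcal C$, define a permutation of $\mathcal R\times\mathbb F_2^n$ by
$$\gamma_{u,C,z}(R,w)=(R+C,\ w+Ru+z).$$
Since $\gamma_{u',C',z'}\gamma_{u,C,z}=\gamma_{u+u',\,C+C',\,z+z'+Cu'}$, these permutations form a group $P$. Its orbits are the $2^h$ sets $X_T=(T+\mathcal C)\times\mathbb F_2^n$, each of size $2^{c+n}$.

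**Lemma 3.3.** *The orbits of $P$ are pairwise $(q\delta-1)$-equivalent and pairwise non-isomorphic.*

*Proof.* Take elements $\gamma_{u_i,C_i,z_i}$ for $1\le i\le k<q\delta$, and choose $T'$ as in Lemma 3.2. The bijection $(R,w)\mapsto(R+T',w)$ from $X_0$ to $X_T$ commutes with all of them. Hence they have equally many common fixed points in both orbits.

Suppose that an isomorphism from $X_T$ to some orbit sends $(T,0)$ to $(R,w)$. For every $u$, the element $\gamma_{u,0,Tu}$ fixes $(T,0)$, so it fixes $(R,w)$. Thus $Ru=Tu$ for all $u$, and the two orbits coincide. ∎

It remains to encode $P$ with only two generators. Let $C_1,\dots,C_c$ be a basis of $\mathcal C$, and let $e_1,\dots,e_n$ be a basis of $\mathbb F_2^n$. The $t-1$ elements
$$\gamma_{0,C_i,0},\qquad\gamma_{0,0,e_i},\qquad\gamma_{e_i,C_1,0}$$
generate $P$, and none of them has a fixed point. Call them $\gamma_1,\dots,\gamma_{t-1}$, and put $\gamma_0=1$.

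*Proof of Theorem 3.1.* Let $a,b$ be two members of a free basis of $\Gamma$. We let $\Gamma$ act on $Z_T=\mathbb Z/t\times X_T$ by
$$a(i,x)=(i+1,x),\qquad b(i,x)=(i,\gamma_ix),$$
with the other generators acting trivially. The element $a^{-i}ba^i$ acts as $\gamma_i$ on $\{0\}\times X_T$, so the action is transitive.

Every $g\in\Gamma$ acts by $(i,x)\mapsto(i+\sigma(g),\rho_i(g)x)$, where $\sigma(g)\in\mathbb Z/t$ and $\rho_i(g)\in P$ do not depend on $T$. Elements $g_1,\dots,g_k$ have no common fixed point unless all $\sigma(g_l)$ vanish. In that case they have
$$\sum_{i\in\mathbb Z/t}\big|X_T^{\langle\rho_i(g_1),\dots,\rho_i(g_k)\rangle}\big|$$
common fixed points. For $k<q\delta$, this number is independent of $T$ by Lemma 3.3. So the covers with fibers $Z_T$ are $(q\delta-1)$-equivalent, by Lemma 2.4.

The fixed set of $b$ is exactly $\{0\}\times X_T$. An isomorphism $Z_{T_1}\to Z_{T_2}$ therefore restricts to a bijection $X_{T_1}\to X_{T_2}$ that commutes with every $\gamma_i$. Lemma 3.3 then gives $X_{T_1}=X_{T_2}$. ∎

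*Proof of Theorem 1.1(b).* For $k=0$, take two of the $2^r-1$ connected double covers. For $k\ge1$, take $j=\delta=1$ and $q=k+1$ in Theorem 3.1. We get two $k$-equivalent covers of degree
$$(k+1)(k+6)\,2^{(k^2+5k)/2}.\tag{6}$$
We have $(k+1)(k+6)\le2^{(k+9)/2}$. Indeed, this holds for $k\le3$, and from then on the left side grows by a factor of at most $50/36<\sqrt2$ at each step. So the degree is at most $2^{(k+3)^2/2}\le d$. ∎

## 4. Matching bounds on the size of $k$-equivalence classes

Let $M_k(G,d)$ be the largest number of non-isomorphic, pairwise $k$-equivalent connected covers of $G$ of degree at most $d$. Bamberger (2022, Corollary 4.3) showed that $M_0(G,d)\ge d^{r-2}((d-1)!)^{r-1}$, and Theorem 1.1 locates the point where $M_k$ drops to $1$. In between, $\log M_k$ decays like $1/k^2$.

**Theorem 4.1.** *There is an absolute constant $C$ such that, for every base graph $G$, every $d\ge2$ and every $k\ge1$,*
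$$\log M_k(G,d)\le C\Big(\frac{\log d}{k}\Big)^2.$$
*Conversely, for every $0<\varepsilon<1$ there are $c_\varepsilon>0$ and $d_\varepsilon$ such that, if $d\ge d_\varepsilon$ and $1\le k\le(1-\varepsilon)\sqrt{2\log d}$, then*
$$\log M_k(G,d)\ge c_\varepsilon\Big(\frac{\log d}{k}\Big)^2.$$

The proof is in Appendix B. The lower bound comes from Theorem 3.1. For the upper bound, we show that suitable point stabilizers of two $k$-equivalent actions share a subgroup of index at most $d^{1/k}$. We count these shared subgroups with characters, using the following consequence of the classification.

**Theorem 4.2** (Pyber; see Lubotzky, 2002, and Ballester-Bolinches et al., 2023). *There is a constant $b_0$ such that every finite group has at most $n^{b_0}$ core-free maximal subgroups of index $n$, for every $n\ge2$.*

## 5. Examples

The experiments of Bamberger (2022) use covers of degree $5<D_1$, so patterns with one cycle separate them. Degree $6$ is the first where this can fail. Over a base graph of rank $2$, let the two generators act by
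$$(12)(34),\ (13)(24)\qquad\text{or by}\qquad(12)(34),\ (12)(56).$$
Both pairs define actions of $\mathbb F_2^2$ on six points in which every nontrivial element has two fixed points. The whole group fixes two points in the first action and none in the second.

For small $k$, Theorem 1.2 and formula (6) give the following values.

| $k$ | All covers are identified in degree below | A connected $k$-equivalent pair exists in degree |
|---|---|---|
| 2 | 30 | 3,072 |
| 3 | 270 | 147,456 |
| 4 | 4,590 | 13,107,200 |

Six cycles suffice for every degree below $D_6=9{,}845{,}550$.

## 6. Conclusion

We measured the difficulty of GraphCovers by the number of independent cycles that a pattern needs. For degrees up to $d$, this number is $\sqrt{2\log d}$ up to an additive constant. Theorem 3.1 supplies explicit benchmarks for every $k$.

The least degree of a $k$-equivalent pair is exactly $D_k$ when disconnected covers are allowed and the base has rank above $k$. For connected covers we have only placed it between $D_k$ and (6), and finding it exactly remains open. We have also not determined the best constants in Theorem 4.1.

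## References

Ballester-Bolinches, A., Esteban-Romero, R., and Jiménez-Seral, P. Bounds on the number of maximal subgroups of finite groups. *Results Math.* 78, 2023.

Bamberger, J. A topological characterisation of Weisfeiler-Leman equivalence classes. arXiv:2206.11876, 2022.

Barceló, P., Geerts, F., Reutter, J., and Ryschkov, M. Graph neural networks with local graph parameters. *NeurIPS*, 2021.

Brooks, R., Gornet, R., and Gustafson, W. H. Mutually isospectral Riemann surfaces. *Adv. Math.* 138, 1998.

Brown, K. S. The coset poset and probabilistic zeta function of a finite group. *J. Algebra* 225, 2000.

Burnside, W. *Theory of Groups of Finite Order*, 2nd ed. Cambridge, 1911.

Cai, J.-Y., Fürer, M., and Immerman, N. An optimal lower bound on the number of variables for graph identification. *Combinatorica* 12, 1992.

Dell, H., Grohe, M., and Rattan, G. Lovász meets Weisfeiler and Leman. *ICALP*, 2018.

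Delsarte, P. Bilinear forms over a finite field, with applications to coding theory. *J. Combin. Theory A* 25, 1978.

Dvořák, Z. On recognizing graphs by numbers of homomorphisms. *J. Graph Theory* 64, 2010.

Frankl, P. and Pach, J. On the number of sets in a null $t$-design. *European J. Combin.* 4, 1983.

Gabidulin, E. M. Theory of codes with maximum rank distance. *Probl. Inf. Transm.* 21, 1985.

Gaschütz, W. Die Eulersche Funktion endlicher auflösbarer Gruppen. *Illinois J. Math.* 3, 1959.

Gassmann, F. Bemerkungen zur vorstehenden Arbeit von Hurwitz. *Math. Z.* 25, 1926.

Gluck, D. Idempotent formula for the Burnside algebra with applications to the $p$-subgroup simplicial complex. *Illinois J. Math.* 25, 1981.

Greene, C. On the Möbius algebra of a partially ordered set. *Adv. Math.* 10, 1973.

Hall, P. The Eulerian functions of a group. *Quart. J. Math.* 7, 1936.

Hallgren, S., Russell, A., and Ta-Shma, A. The hidden subgroup problem and quantum computation using group representations. *SIAM J. Comput.* 32, 2003.

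Hatcher, A. *Algebraic Topology*. Cambridge, 2002.

Krotov, D. S. The minimum volume of subspace trades. *Discrete Math.* 340, 2017.

Li, J. and Pan, Z. Reflexivity of finite dimensional subspaces of operators. *J. Operator Theory* 46, 2001.

Lubotzky, A. The expected number of random elements to generate a finite group. *J. Algebra* 257, 2002.

Lucchini, A. Generators and minimal normal subgroups. *Arch. Math.* 64, 1995.

Morris, C., et al. Weisfeiler and Leman go neural: higher-order graph neural networks. *AAAI*, 2019.

NT, H. and Maehara, T. Graph homomorphism convolution. *ICML*, 2020.

Perlis, R. On the equation $\zeta_K(s)=\zeta_{K'}(s)$. *J. Number Theory* 9, 1977.

Sunada, T. Riemannian coverings and isospectral manifolds. *Ann. of Math.* 121, 1985.

Sutherland, A. V. Stronger arithmetic equivalence. *Discrete Analysis*, 2021.

Xu, K., Hu, W., Leskovec, J., and Jegelka, S. How powerful are graph neural networks? *ICLR*, 2019.

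Zhang, B., Gai, J., Du, Y., Ye, Q., He, D., and Wang, L. Beyond Weisfeiler-Lehman: a quantitative framework for GNN expressiveness. *ICLR*, 2024.

## A. From patterns to fixed points

**Lemma 2.4.** *Two covers of $G$ are $k$-equivalent if and only if their fibers are. Moreover, a graph that is $0$-equivalent to a cover of $G$ is itself a cover of $G$.*

*Proof.* Let $\pi:H\to G$ be a cover with fiber $X$, and let $F$ be a connected graph. A morphism $f:F\to G$ determines, up to conjugacy, a subgroup $S_f=f_*\pi_1(F)$ of $\Gamma$. The number $\operatorname{gen}(S_f)$ is at most the rank of $F$. By the lifting criterion (Hatcher, 2002, Propositions 1.33 and 1.34), $f$ has exactly $|X^{S_f}|$ lifts to $H$. Thus
$$\hom(F,H)=\sum_{f:F\to G}|X^{S_f}|,$$
and $k$-equivalent fibers give $k$-equivalent covers.

For the converse we isolate one term of this sum. For a rooted tree $\tau$, let $h_\tau(v)$ count the morphisms $\tau\to G$ that send the root to $v$. Trees lift uniquely once the root is lifted, so the corresponding function on $H$ is $h_\tau\circ\pi$.

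The real span of the $h_\tau$ contains the constants, and gluing roots shows that it is closed under products. Hence it consists of all functions that are constant on the blocks of some partition of $\mathcal V(G)$. Adding a new root shows that it is also closed under the adjacency operator. So two vertices of one block have equally many neighbors in each block, and color refinement never separates them. Since $G$ is a base graph, the blocks are singletons. Every indicator function $\mathbf 1_v$ is therefore a linear combination of the $h_\tau$.

Now let $S\le\Gamma$ with $\operatorname{gen}(S)\le k$. Represent its nontrivial generators by reduced closed walks at $p$, which have length at least $3$. These walks define a morphism $f:F\to G$ from a wedge of at most $k$ cycles, with $S_f=S$. Then
$$|X^S|=\sum_{\phi:F\to H}\ \prod_{u\in\mathcal V(F)}\mathbf 1_{f(u)}(\pi\phi(u)).$$
Expanding the indicators writes $|X^S|$ as a linear combination of numbers $\hom(F',H)$, with coefficients independent of $H$. Each $F'$ is $F$ with a tree attached at every vertex, so it has rank at most $k$. This proves the converse.

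Finally, let $H'$ be $0$-equivalent to $H$. Then $H'$ and $H$ are WL equivalent (Dvořák, 2010). Run color refinement on the disjoint union of $G$, $H$ and $H'$. Covers preserve colors, so each vertex of $H'$ has the stable color of exactly one vertex of $G$. This defines a map $H'\to G$. It is a morphism and is bijective on neighborhoods, because the coloring is stable and is injective on $G$. It is surjective because $G$ is connected. ∎

## B. Proof of Theorem 4.1

Write $m=\log d$.

### B.1. The upper bound

Let $\mathcal Y$ be a family of non-isomorphic, pairwise $k$-equivalent transitive $\Gamma$-sets. They all have the same size. Since the claimed bound increases with $d$, we may take this size to be $d$. We replace $\Gamma$ by a finite quotient through which all these actions factor.

Fix $X\in\mathcal Y$ and a point stabilizer $A$ of $X$. Put
$$s=m/k,\qquad e=2^s=d^{1/k},\qquad \ell=\lceil s/k\rceil.$$

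**Step 1: each $Y\in\mathcal Y$ has a stabilizer close to $A$.** Let $\Omega=\bigcup_{x\in X}(\Gamma_x)^k$ be the set of $k$-tuples with a common fixed point in $X$. Then $|\Omega|\le d|A|^k$.

If $B$ is a point stabilizer of $Y$, then $|B|=|A|$, and $B^k\subseteq\Omega$ by $k$-equivalence. So $|B\cap\Gamma_x|^k\ge|B|^k/d$ for some $x$. After conjugating, we obtain a point stabilizer $B_Y$ of $Y$ such that $L_Y=A\cap B_Y$ has index at most $e$ in both $A$ and $B_Y$. The subgroup $B_Y$ determines $Y$.

**Step 2: at most $d^{2\ell}$ members $Y$ have the same $L_Y=L$.** Since $[B_Y:L]\le2^{k\ell}$, we can write $B_Y=\langle L,g_1,\dots,g_{k\ell}\rangle$. Every tuple in $Lg_1\times\dots\times Lg_{k\ell}$ generates $B_Y$ together with $L$. So different $Y$ give disjoint subsets of $\Omega^\ell$, each of size
$$|L|^{k\ell}\ge(|A|^k/d)^\ell.$$
As $|\Omega^\ell|\le(d|A|^k)^\ell$, the claim follows.

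**Step 3: few tuples of characters are relevant.** For an irreducible complex character $\chi$ of $A$ and a subgroup $L\le A$, let $f_L(\chi)$ be the dimension of the space of $L$-fixed vectors. Put
$$p_L(\chi)=\frac{\chi(1)f_L(\chi)}{[A:L]}.$$
By Frobenius reciprocity, $p_L$ is a probability distribution. It is the one that arises in weak Fourier sampling (Hallgren et al., 2003). Writing $A_y$ for the stabilizer in $A$ of $y\in Y$, we have
$$w(\chi_1,\dots,\chi_k):=\sum_{y\in Y}\prod_{i=1}^kp_{A_y}(\chi_i)=\frac1{|A|^k}\sum_{a_1,\dots,a_k\in A}\big|Y^{\langle a_1,\dots,a_k\rangle}\big|\prod_{i=1}^k\chi_i(1)\chi_i(a_i).$$
The right side shows that $w$ is the same for all $Y\in\mathcal Y$. The definition shows that $w$ is nonnegative with total mass $d$.

Call a $k$-tuple *heavy* if $w\ge1/d$. There are at most $d^2$ heavy tuples. If each $\chi_i$ has a nonzero $L_Y$-fixed vector, then the point $y$ with stabilizer $B_Y$ contributes at least $e^{-k}=1/d$ to $w$. Such a tuple is therefore heavy.

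**Step 4: there are at most $d^{2\ell}e^{(b_0+2)s}$ subgroups $L_Y$.** Choose a chain
$$A=L_0>L_1>\dots>L_v=L_Y$$
in which each term is maximal in the previous one. Then $v\le s\le k\ell$.

For $1\le i\le v$, choose a nontrivial irreducible character $\psi_i$ of $L_{i-1}$ with a nonzero $L_i$-fixed vector. Its kernel is the core of $L_i$ in $L_{i-1}$. Indeed, the core is normal and fixes a nonzero vector, so it acts trivially. Conversely, if $\ker\psi_i\not\le L_i$, then $L_{i-1}=L_i\ker\psi_i$ would fix that vector, and $\psi_i$ would be trivial.

Choose an irreducible character $\chi_i$ of $A$ whose restriction to $L_{i-1}$ contains $\psi_i$. It is nontrivial and has a nonzero $L_Y$-fixed vector, so $\chi_i(1)\le[A:L_Y]\le e$. Pad $(\chi_1,\dots,\chi_v)$ with trivial characters to length $k\ell$. The result is a concatenation of $\ell$ heavy tuples, so it has at most $d^{2\ell}$ possible values. It also determines $v$.

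Given $L_{i-1}$ and $\chi_i$, there are at most $e$ choices for $\psi_i$. Then $L_i/\ker\psi_i$ is a core-free maximal subgroup of $L_{i-1}/\ker\psi_i$ of index at most $e$. Theorem 4.2 leaves at most $e^{b_0+1}$ choices for $L_i$. Multiplying over $i\le v\le s$ proves the claim.

Steps 2 and 4 together give
$$\log|\mathcal Y|\le4\ell m+(b_0+2)s^2\le(b_0+6)\frac{m^2}{k^2}+4m.$$
If $k\le\sqrt{2m}$, then $4m\le8m^2/k^2$. Otherwise $|\mathcal Y|=1$ by Theorem 1.1(a). So we may take $C=b_0+14$. ∎

### B.2. The lower bound

It suffices to choose parameters in Theorem 3.1 with $q\delta>k$, $t2^{c+n}\le d$ and $h\ge c_\varepsilon(m/k)^2$.

**Case $k<\sqrt m/4$.** Here $m>16$. Take $q=1$, $j=n=\lfloor m/(4k)\rfloor$ and $\delta=k+1$. Then $n\ge4k\ge\delta$ and $n\ge m/(5k)$. We have $c=kn$, so $c+n\le m/2$ and $t\le m\le2^{m/2}$. The degree is thus at most $d$, and
$$h=n(n-k)\ge\tfrac34n^2\ge\tfrac3{100}(m/k)^2.$$

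**Case $\sqrt m/4\le k\le(1-\varepsilon)\sqrt{2m}$.** Put $\eta=\varepsilon/4$, and take
$$q=\lceil1/\eta\rceil,\qquad j=\big\lfloor(1-\eta)\sqrt{2m}/q\big\rfloor,\qquad\delta=\lceil(1-\eta)j\rceil.$$
Let $d$ be large in terms of $\varepsilon$. We have
$$c\le\frac{n^2}{2}\Big(1+\frac1q\Big)\le(1-\eta)^2(1+\eta)m\le(1-\eta)m$$
and $n+\log t=O(\sqrt m)$, so the degree is at most $d$. Next,
$$q\delta\ge(1-\eta)^2\sqrt{2m}-q>(1-\varepsilon)\sqrt{2m}\ge k.$$
Finally, $h\ge\eta j^2$, which is at least $m$ times a positive constant depending only on $\varepsilon$. Since $m\ge(m/k)^2/16$ in this case, the bound follows. ∎
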